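# DIMENSION BOUNDS FOR REDUCED BASIS APPROXIMATIONS OF ADJOINT STATES IN PARABOLIC OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a reduced basis must be to approximate the adjoint states of a linear-quadratic parabolic control problem for all controls. We consider the undiscretized problem at a fixed parameter, with finitely many actuators, tracking on a subdomain, and no terminal cost. For accuracy $\varepsilon$ and $\ell=\log(1/\varepsilon)$, dimension $O(\ell^2)$ is known to suffice for the states. We show that $O(\ell^4)$ suffices for the adjoints and that this order is attained by a heat equation on a square. For the model problem of Kärcher and Grepl the order is $\ell^{3+o(1)}$ for almost all conductivities. Both lower bounds follow from a general estimate in terms of the traces of the states on a flat piece of the boundary of the subdomain, with constant conductivity on each side. On the square we also prove that no finite set of training inputs generates all optimal adjoints, so that impulse sampling does not converge for the adjoint. The control itself can still be certified in dimension $O(\ell^2)$ by a bound which avoids the adjoint.

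## INTRODUCTION

Certified reduced basis methods for parabolic optimal control usually rely on one space which approximates both the state and the adjoint, see e.g. [5, 9]. If the desired trajectory is only known online, as in model predictive control, this space should work for every control. For the state equation this is achieved by sampling impulse responses [6], since every state is a superposition of them.

Kärcher and Grepl [9, Section 2.4.2] proposed an *impulse sampling* procedure for the whole optimality system. For each actuator and training parameter, it represents the control-dependent part of the adjoint by one trajectory, driven by the step response. They point out that the superposition argument is not available for the adjoint, but expect a good approximation nonetheless. This raises two questions. Do finitely many training inputs capture all adjoints? And are the adjoints as compressible as the states in the first place?

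In this paper we show that both answers are negative in general. We work with the undiscretized tracking problem without terminal cost, fix the parameter, and measure the worst error over all controls of unit norm. With $\ell=\log(1/\varepsilon)$, the dimensions required as $\varepsilon\to0$ are as follows.

| Set to be approximated | Dimension |
|---|---|
| all states (known) | $O(\ell^2)$ |
| any one adjoint trajectory | $O(\ell^2)$ |
| all adjoints | $O(\ell^4)$, attained on a square |
| all adjoints in the model problem of [9], almost all conductivities | $\ell^{3+o(1)}$ |

The gap is caused by boundary layers which form at the edge of the observation domain near the final time. We prove, for a flat edge with constant conductivity on each side, that every sufficiently independent trace of the state creates about $\ell^2$ independent layers (Theorem 2.5).

Root-exponential decay, corresponding to dimension $O(\ell^2)$, was proved for Gramians and Riccati operators with finite-rank data in [7, 13, 15]; see [19] for the connection between system singular values and Kolmogorov widths. These results do not cover the adjoint considered here, because observation on a subdomain has infinite rank. In [10] it is shown that final time adjoints can inherit slow width decay from a family of target states. Our lower bounds, in contrast, hold for the target zero. Products of a forward and a backward semigroup appear in the Gramians of systems with quadratic output [2], and repeated impulse sampling is used for semilinear problems in [12]. Our general upper bound is a simple iteration of this kind. The main contributions are the lower bounds and the nonconvergence result, for which we know of no precedent.

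Section 1 fixes the setting. Section 2 contains the general estimates and their consequences for sampling and certification. We apply them to two heat conduction problems in Section 3 and conclude in Section 4.

## 1. OPTIMAL CONTROL PROBLEM

### 1.1. Preliminaries

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, $H=L^2(\Omega)$, and $Y$ a closed space with $H_0^1(\Omega)\subset Y\subset H^1(\Omega)$. The bilinear forms $a(\cdot,\cdot;\mu)$ on $Y$ have continuity constant $\gamma_0$ and coercivity constant $\alpha_0>0$ for all parameters $\mu$. We write $A=A(\mu)$ for the associated operator. On a sector $|\arg z|\le\vartheta$ its semigroup is holomorphic and satisfies

$$\|e^{-zA}\|_{H\to H}+\|e^{-zA}\|_{Y\to Y}+|z|^{1/2}\|e^{-zA}\|_{H\to Y}\le Ce^{-c|z|},\tag{1.1}$$

uniformly in $\mu$, and the same holds for $A^*$ [16, Section 3.6].

The control space is $\mathcal U=L^2(0,T;\mathbb R^m)$, and $Bu=\sum_i b_iu_i$ with $b_i\in H$. By (1.1) and Cauchy's formula, the impulse responses $g_i(t)=e^{-tA}b_i$ satisfy

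$$\|g_i(t)\|_Y\le Ct^{-1/2},\qquad \|g_i'(t)\|_Y\le Ct^{-3/2}.\tag{1.2}$$

We denote by $\chi$ the multiplication by the indicator of a measurable set $D\subset\Omega$. Throughout, $c,C>0$ and $q\in(0,1)$ are constants independent of tolerances and controls, $\ell=\log(1/\varepsilon)$, and all tolerances are sufficiently small. Constants and thresholds in lower bounds may depend on $\mu$.

### 1.2. Problem Statement

We minimize

$$J=\frac12\int_0^T\|y-y_d\|_{L^2(D)}^2\,dt+\frac\lambda2\|u-u_d\|_{\mathcal U}^2\quad\text{s.t.}\quad y'+Ay=Bu,\quad y(0)=0,\tag{P}$$

over a nonempty closed convex set $\mathcal U_{\rm ad}\subset\mathcal U$. Here $\lambda>0$ and $y_d=\sum_{j=1}^{Q}\Theta_j(t)y_d^j$ with $\Theta_j\in L^2(0,T)$ and $y_d^j\in H$. This is the exact problem of [9] with $\sigma_1=1$ and $\sigma_2=0$, the weights used in the computations there. The state and adjoint belonging to a control $u$ are $y=Su$ and $p(u)=p_d-Pu$, where

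$$Su(t)=\int_0^te^{-(t-t')A}Bu(t')\,dt',\qquad Pu(t)=\int_t^Te^{-(t'-t)A^*}\chi\,Su(t')\,dt',$$

and $p_d$ is defined like $Pu$ with $y_d$ in place of $Su$. We write $u^*$ for the optimal control and $p^*=p(u^*)$.

The lower bounds require a flat piece of interface.

**Assumption 1.1.** We have $d\ge2$ and, after a rigid motion, there is a box $\mathcal Q=\Gamma'\times(-2\rho,2\rho)\subset\Omega$ with $D\cap\mathcal Q=\mathcal Q\cap\{x_d>0\}$ such that

$$a(\varphi,v;\mu)=\int_{\mathcal Q}\kappa\nabla\varphi\cdot\nabla v\,dx,\qquad\forall\varphi\in H_0^1(\mathcal Q),\ \forall v\in Y.$$

Here $\kappa$ equals a constant $\kappa_\pm>0$ for $\pm x_d>0$.

We then fix an open box $\Gamma$ with closure in $\Gamma'$, set $\mathcal Q_+=\Gamma\times(0,\rho)$, and denote by $\operatorname{tr}:Y\to L^2(\Gamma)$ the trace on $\Gamma\times\{0\}$.

### 1.3. Reduced Basis Approximation

Given a subspace $Y_N\subset Y$ of dimension $N$, the reduced problem uses the Galerkin approximation $S_N$ in place of $S$. Its optimal control, state, and adjoint are $u_N^*$, $y_N^*$, and $p_N^*$.

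For a linear map $F:\mathcal U\to L^2(0,T;Z)$, let $N(F;\varepsilon)$ be the least dimension of a subspace $Z_N\subset Z$ such that

$$\operatorname{dist}\big(Fu,L^2(0,T;Z_N)\big)\le\varepsilon\|u\|_{\mathcal U},\qquad\forall u\in\mathcal U.$$

We study the state and adjoint dimensions $N_y(\varepsilon)=N(S;\varepsilon)$ and $N_p(\varepsilon)=N(P;\varepsilon)$, both with $Z=Y$. We also need $N_D(\varepsilon)=N(\chi S;\varepsilon)$ with $Z=H$, and $N_\Gamma(\varepsilon)=N(\operatorname{tr}S;\varepsilon)$ with $Z=L^2(\Gamma)$.

We shall repeatedly use a consequence of the singular value decomposition.

$(\ast)$ *If $v_1,\dots,v_n$ lie within distance $\eta$ of a subspace $Z_N$, and the $k$-th singular value of $a\mapsto\sum_ia_iv_i$ exceeds $\sqrt n\,\eta$, then $\dim Z_N\ge k$.*

## 2. DIMENSION ESTIMATES

We bound $N_p$ from above in Section 2.1 and from below in Section 2.2. Sections 2.3 and 2.4 discuss greedy sampling and a posteriori error bounds.

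### 2.1. Upper Bound for the Adjoint

We begin with a version of the known root-exponential approximation of analytic semigroups, cf. [7, 13, 15].

**Lemma 2.1.** *For each $n\ge1$ there are $2n^2$ times $t_k$ and scalar functions $\phi_k$ such that $E_n(t)=\sum_k\phi_k(t)e^{-t_kA}$ satisfies*

$$\int_0^\infty\|e^{-tA}-E_n(t)\|_{H\to Y}\,dt+\Big(\int_0^\infty\|e^{-tA}-E_n(t)\|_{Y\to Y}^2\,dt\Big)^{1/2}\le Cq^n.$$

*The same holds for $A^*$.*

*Proof.* On each interval $[2^j,2^{j+1})$, $-n\le j<n$, interpolate $e^{-tA}$ at $n$ Chebyshev nodes. Set $E_n=0$ elsewhere. These intervals have Bernstein ellipses of a fixed shape inside the sector of (1.1). The two interpolation errors are therefore at most $Cq^nt^{-1/2}e^{-ct}$ and $Cq^ne^{-ct}$. The remaining times contribute $O(2^{-n/2})$. $\square$

We write $W_n(v)=\operatorname{span}_k\{e^{-t_kA}v\}$ and $W_n^*(v)=\operatorname{span}_k\{e^{-t_kA^*}v\}$.

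**Proposition 2.2.** *The dimensions $N_y$, $N_D$, and (when defined) $N_\Gamma$ are $O(\ell^2)$, and*

$$N_p(\varepsilon)\le C\,N_D(c\varepsilon)\,\ell^2\le C\ell^4.\tag{2.1}$$

*Proof.* Replacing the semigroup in $Su$ by $E_n$ gives a function with values in $\sum_iW_n(b_i)$. By Young's inequality the error is at most $Cq^n\|u\|$. This proves the first claim.

Next, let $\zeta_1,\dots,\zeta_r$ span a space attaining $N_D(c\varepsilon)$, and let $\Pi$ be the $H$-orthogonal projection onto it. In $Pu$ we first replace $\chi Su$ by $\Pi\chi Su$, and then the semigroup by its approximation. The result takes values in $\sum_iW_n^*(\zeta_i)$, and the error is at most $C(c\varepsilon+q^n)\|u\|$. We choose $c$ small and $n$ proportional to $\ell$. $\square$

The proof describes a sampling procedure: compute one adjoint impulse response for *each basis function* $\zeta_i$ of the observed states. This takes $N_D(c\varepsilon)$ backward solves and no optimal control solve.

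### 2.2. Lower Bound for the Adjoint

We require two intermediate results, proved in Appendix A. The first shows that exponentials of different widths are quantitatively independent.

**Lemma 2.3.** *Let $\rho>0$, let $L\ge L_0(\rho)$ be an integer, and let $\nu_0\ge e^L$. Set $\nu_k=\nu_0e^{k/L}$ and $e_k(x)=\sqrt{2\nu_k}\,e^{-\nu_kx}$ for $1\le k\le L^2$. Then*

$$\Big\|\sum_ka_ke_k\Big\|_{L^2(0,\rho)}\ge e^{-5L}|a|,\qquad\forall a\in\mathbb R^{L^2}.$$

The second identifies the layer created by the jump of $\chi$.

**Lemma 2.4.** *Let Assumption 1.1 hold. For $s\ge1$ set $\nu=\sqrt{s/\kappa_+}$ and $\theta=\sqrt{\kappa_-}/(\sqrt{\kappa_+}+\sqrt{\kappa_-})$. Then*

$$\big\|s(s+A^*)^{-1}\chi z-z+\theta e^{-\nu x_d}\operatorname{tr}z\big\|_{L^2(\mathcal Q_+)}\le Cs^{-1/2}\|z\|_Y,\qquad\forall z\in Y.$$

We can now prove the counterpart of (2.1). The exponent $1/100$ has not been optimized.

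**Theorem 2.5.** *Under Assumption 1.1,*

$$c\,N_\Gamma(\varepsilon^{1/100})\,\ell^2\le N_p(\varepsilon)\le C\,N_D(c\varepsilon)\,\ell^2.\tag{2.2}$$

*Proof.* Let $r=N_\Gamma(\varepsilon)$. It suffices to show that $N_p(\varepsilon^{100})\ge r(\ell^2-1)$. We may assume $r\ge1$, and we recall that $r\le C\ell^2$.

We first select $r$ final states with independent traces. Let $\hat y_i(t)=\int_0^tg_i$ be the step responses, extended by zero to $t<0$. It follows from (1.2) that

$$\int_0^T\Big\|g_i(t)-\frac{\hat y_i(t)-\hat y_i(t-h)}h\Big\|_Ydt\le Ch^{1/2}.$$

Suppose that the compact set $\mathcal T=\{\operatorname{tr}\hat y_i(t):t\in[0,T],\ i\le m\}$ were within distance $\varepsilon^4$ of a space $Z$ of dimension less than $r$. Taking $h=\varepsilon^{8/3}$, we would find that each $\operatorname{tr}g_i$ is within $C\varepsilon^{4/3}$ of $L^1(0,T;Z)$. Young's inequality would then give $N_\Gamma(\varepsilon)<r$, which is false.

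Now choose step response snapshots $z_1,\dots,z_r$ whose traces have maximal Gram determinant. This determinant is positive. By maximality, each $\operatorname{tr}z_i$ is a point of $\mathcal T$ farthest from the span of the others, and so has distance greater than $\varepsilon^4$ from it. Hence

$$\Big\|\sum_ia_i\operatorname{tr}z_i\Big\|_{L^2(\Gamma)}\ge\varepsilon^4\max_i|a_i|\ge\varepsilon^5|a|.\tag{2.3}$$

Moreover $z_i=Su^i(T)$ for a delayed unit step $u^i$. We have $\|u^i\|\le\sqrt T$ and, by (1.2), $\|z_i\|_Y\le C$ and $\|Su^i(t)-z_i\|_Y\le C(T-t)^{1/2}$.

We next average the adjoints near the final time. For $s\ge1$ define

$$v_{i,s}=\int_0^Tse^{-s(T-t)}Pu^i(t)\,dt,\qquad z_{i,s}=\int_0^Tse^{-s(T-t)}Su^i(t)\,dt.$$

Integration by parts in the adjoint equation gives

$$(s+A^*)v_{i,s}=\chi z_{i,s}-se^{-sT}Pu^i(0).$$

Since $\|z_{i,s}-z_i\|_Y\le Cs^{-1/2}$ and $\|s(s+A^*)^{-1}\|_{H\to H}\le1$, Lemma 2.4 yields

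$$\big\|sv_{i,s}-z_i+\theta e^{-\nu x_d}\operatorname{tr}z_i\big\|_{L^2(\mathcal Q_+)}\le Cs^{-1/2}.\tag{2.4}$$

Finally, let $Y_N$ attain $N_p(\varepsilon^{100})$. The Cauchy–Schwarz inequality gives $\operatorname{dist}(sv_{i,s},Y_N)\le Cs^{3/2}\varepsilon^{100}$. Let $Z\subset L^2(\mathcal Q_+)$ consist of the restrictions of $Y_N+\operatorname{span}\{z_i\}$. We apply Lemma 2.3 with $L=\lceil\ell\rceil$ and $\nu_0=e^{22L}$, so that $\nu_k\le e^{23L}$. Choosing $s=\kappa_+\nu_k^2$ in (2.4), we obtain

$$\operatorname{dist}\big(e_k(x_d)\operatorname{tr}z_i,\,Z\big)\le C\big(\nu_k^{-1/2}+\nu_k^{7/2}\varepsilon^{100}\big)\le C\varepsilon^{11}.$$

The Gram matrix of these $rL^2$ functions is a Kronecker product. By (2.3) and Lemma 2.3, the associated map in $(\ast)$ has smallest singular value at least $c\varepsilon^{10}$. Since $rL^2\le C\ell^4$, we conclude that $N+r\ge\dim Z\ge rL^2$. $\square$

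### 2.3. Greedy Algorithm

A single adjoint trajectory is much simpler than the set of all adjoints. To see this we use the classical decoupling by the Lyapunov solution

$$X=\int_0^\infty e^{-tA^*}\chi\,e^{-tA}\,dt,$$

which is bounded from $H$ to $Y$ by (1.1).

**Lemma 2.6.** *For $u\in\mathcal U$ and $y=Su$,*

$$Pu(t)=Xy(t)+\int_t^Te^{-(t'-t)A^*}XBu(t')\,dt'-e^{-(T-t)A^*}Xy(T).\tag{2.5}$$

*Consequently, there is a space $Z\subset Y$, depending on $u$, of dimension at most $2(2m+1+Q)n^2$ such that*

$$\operatorname{dist}\big(p(u),L^2(0,T;Z)\big)\le Cq^n\Big(\|u\|+\sum_j\|\Theta_j\|_{L^2}\|y_d^j\|_H\Big).\tag{2.6}$$

*Proof.* Extend $u$ by zero beyond $T$ and consider $\int_t^\infty e^{-(t'-t)A^*}\chi y(t')\,dt'$. Splitting the integral at $T$ gives $Pu(t)+e^{-(T-t)A^*}Xy(T)$. Inserting instead the variation of constants formula started at time $t$, and using Fubini's theorem, gives the first two terms on the right of (2.5).

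For (2.6) we apply Lemma 2.1 to each term of (2.5) and to $p_d$. The resulting space is the sum of $XW_n(b_i)$, $W_n^*(Xb_i)$, $W_n^*(Xy(T))$, and $W_n^*(\chi y_d^j)$. For the last term of (2.5) we use the $Y\to Y$ estimate and $\|Xy(T)\|_Y\le C\|u\|$. $\square$

Only the last term of (2.5) makes $Z$ depend on $u$. Adding the terminal cost $\frac12(Xy(T),y(T))_H$ to $J$ cancels this term, and the adjoint dimension of the modified problem is $O(\ell^2)$. This is the terminal weight familiar from predictive control of stable systems [14].

Now consider a training set of $M$ state or adjoint trajectories. Their parameters, inputs, and desired states are arbitrary, subject to fixed bounds on $Q$ and on the data norm in (2.6). Impulse sampling is a special case, with the impulse realized as a pulse of fixed length. We use the POD/Greedy procedure [8] driven by projection errors: while some trajectory has projection error larger than $\delta$ in $L^2(0,T;Y)$, choose any such trajectory and add the dominant POD mode of its error to the basis. For the resulting space set

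$$e(\delta)=\sup_{\|u\|\le1}\operatorname{dist}\big(Pu,L^2(0,T;Y_N)\big).$$

**Proposition 2.7.** *The procedure stops with $N\le CM\log^2(1/\delta)$. Under Assumption 1.1, an accuracy $e(\delta)\le\delta^\beta$ with fixed $\beta>0$ and small $\delta$ therefore requires*

$$M\ge c\beta^2N_\Gamma(\delta^{\beta/100}).$$

*In particular, if $N_\Gamma$ is unbounded and $M$ is fixed, then for every $\beta>0$ we have $e(\delta)>\delta^\beta$ for all small $\delta$.*

*Proof.* Fix one trajectory and consider the singular values of its projection error. Selecting this trajectory deletes the largest of them. Selecting another one composes the error with an orthogonal projection and increases none of them. After $k$ selections, its error is thus at most the best error attainable with a $k$-dimensional space. By Proposition 2.2 and Lemma 2.6, it is selected at most $C\log^2(1/\delta)$ times. If $e(\delta)\le\delta^\beta$, then $N\ge N_p(\delta^\beta)$, and (2.2) applies. $\square$

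### 2.4. Error Bounds for the Optimal Control

We call a bound $\Delta_N\ge\|u^*-u_N^*\|$ *adjoint based* if it also satisfies

$$\Delta_N\ge c_0\|p(u_N^*)-p_N^*\|_{L^2(0,T;Y)}$$

with $c_0>0$ independent of $Y_N$, $y_d$, and $u_d$. The time-continuous form of [9, Proposition 2.5], which builds on [18], has this property; see (2.21) and (2.22) there.

**Proposition 2.8.** *Let $\mathcal U_{\rm ad}=\mathcal U$ and $y_d=0$. If an adjoint based bound is at most $\varepsilon$ for all $\|u_d\|\le1$, then $N\ge N_p(C\varepsilon)$.*

*Proof.* With $G_N=\chi S_N$ we have $u_N^*=\lambda(\lambda+G_N^*G_N)^{-1}u_d$. The energy estimate bounds $\|G_N\|$ independently of $Y_N$. The controls $u_N^*$ therefore cover a ball of fixed radius. For each of them, $Pu_N^*$ is within $\varepsilon/c_0$ of $L^2(0,T;Y_N)$. $\square$

This cost is avoidable. The following bound is a residual version of the perturbation estimates used with balanced truncation, cf. [1, 4]. For $\omega\in\mathbb R$, let $r_j(\omega)\in Y'$ be the residual of the Galerkin solution of $(\mathrm i\omega+A)v=b_j$ in the complexification of $Y_N$. Let $C_\Omega$ be the norm of the embedding $Y\subset H$, and set

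$$\eta_N^2=\sum_{j=1}^m\sup_\omega\,\min\Big\{\frac{C_\Omega}{\alpha_0}\|r_j(\omega)\|_{Y'},\ \frac{2(1+\gamma_0/\alpha_0)}{|\omega|}\|b_j\|_H\Big\}^2.$$

For affine parameter dependence, the function under the supremum admits the usual offline-online evaluation.

**Proposition 2.9.** *For any $\mathcal U_{\rm ad}$ and $Y_N$,*

$$\|u^*-u_N^*\|\le\frac{\eta_N}\lambda\Big(\lambda\|u_N^*\|^2+\|y_N^*-y_d\|_{L^2(0,T;L^2(D))}^2\Big)^{1/2}.\tag{2.7}$$

*If $Y_N\supset\sum_jW_n(b_j)$, then $\eta_N\le Cq^{n/3}$. At a fixed parameter, $\eta_N\le\varepsilon$ is thus achieved with $N=O(\ell^2)$.*

*Proof.* Testing $(\mathrm i\omega+A)v=b_j$ with $v$ gives $\alpha_0\|v\|_Y^2\le\|b_j\|_H\|v\|_H$, and then $|\omega|\|v\|_H\le(1+\gamma_0/\alpha_0)\|b_j\|_H$. The same holds for the Galerkin solution. Together with the standard residual estimate, this shows that both entries of the minimum bound the Galerkin error in $H$. With $G=\chi S$, Plancherel's theorem gives $\|G-G_N\|\le\eta_N$.

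Set $e=u^*-u_N^*$ and $z=G_Nu_N^*-\chi y_d$. Adding the two optimality conditions gives $\lambda\|e\|^2+(Gu^*-\chi y_d,Ge)\le(z,G_Ne)$. Since $Gu^*-\chi y_d=Ge+(G-G_N)u_N^*+z$, we obtain

$$\lambda\|e\|^2+\|Ge\|^2\le\eta_N\big(\|u_N^*\|\|Ge\|+\|z\|\|e\|\big).$$

The Cauchy–Schwarz inequality yields (2.7).

Finally, the Fourier transform of $E_n(t)b_j$ lies in the complexification of $Y_N$ and is within $Cq^n$ of $(\mathrm i\omega+A)^{-1}b_j$ in $Y$. Céa's lemma gives $\|r_j(\omega)\|_{Y'}\le C(1+|\omega|)^2q^n$. We use this for $|\omega|\le q^{-n/3}$ and the second entry of the minimum otherwise. $\square$

## 3. MODEL PROBLEMS

Both problems describe heat conduction in a rectangle, with zero Dirichlet conditions on the left and right sides and zero Neumann conditions on the other two.

### 3.1. Heaters separated from the observation domain

In the model problem of [9], $\Omega=(0,7)\times(0,3)$ and $D=(1,6)\times(2.5,3)$. The $b_i$ are the indicators of the heaters $(2i-1,2i)\times(0,1)$, $i=1,2,3$. The conductivity is $1$ in the heaters, $\mu_2$ in $D$, and $\mu_1$ elsewhere, with $\mu=(\mu_1,\mu_2)\in[0.5,5]^2$. Assumption 1.1 holds with the interface segment $(4,5)\times\{2.5\}$.

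**Theorem 3.1.** *For this problem,*

$$c\,\frac{\ell^3}{(\log\ell)^2}\le N_p(\varepsilon)\le C\ell^3\log\ell.$$

*The upper bound holds for every $\mu$ and the lower bound for almost every $\mu$. For $\mu=(1,1)$ we have $N_p(\varepsilon)\ge c\ell^3$.*

*Proof.* By Theorem 2.5 it suffices to estimate $N_D$ and $N_\Gamma$.

*Upper bound.* We use Davies' weighted energy argument [3]. Testing the heat equation with $e^{2\xi x_2}g_i$ gives $\|e^{\xi x_2}g_i(t)\|_H\le e^{5\xi^2t}\|e^{\xi x_2}b_i\|_H$. The heaters lie a distance $1.5$ below $D$, so optimizing over $\xi>0$ gives $\|\chi g_i(t)\|_H\le e^{-c/t}$. To approximate $\chi g_i$ in $L^1(0,T;H)$ within $Ce^{-cn}$, we therefore need only those intervals of Lemma 2.1 which meet $[1/n,T]$. There are $O(\log n)$ of them, so $N_D(\varepsilon)\le C\ell\log\ell$.

*Reduction to snapshots.* Let $g=g_2$ and let $Z$ attain $N_\Gamma(\varepsilon)$. Let $u$ be the unit pulse on $(0,h)$ in the second heater. Then $h^{-2}\int_{t+h}^{t+2h}Su$ is an average of $g$ over $[t,t+2h]$, and its trace is within $\varepsilon/h$ of $Z$. With $h=\sqrt\varepsilon$ and (1.2) we obtain

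$$\operatorname{dist}(\operatorname{tr}g(t),Z)\le C\varepsilon^{1/2}t^{-3/2},\qquad0<t\le T/2.$$

For a large integer $r$ set $\tau_k=12r+k$ and $t_k=1/(4\tau_k)$, $0\le k<r$, and define

$$\Phi_r(\mu):a\mapsto\sum_ka_k\operatorname{tr}g(t_k;\mu).$$

Let $s_1\ge\dots\ge s_r$ be its singular values. Then $s_1\le Cr$, and $(\ast)$ shows that

$$s_j>Cr^2\varepsilon^{1/2}\quad\Longrightarrow\quad N_\Gamma(\varepsilon)\ge j.\tag{3.1}$$

*The case $\mu=(1,1)$.* Here $g(t,x)=f(t,x_1)\tilde f(t,x_2)$, where $f$ and $\tilde f$ solve one-dimensional heat equations with initial values $1_{(3,4)}$ and $1_{(0,1)}$. For $\tau=1/(4t)\ge1$ and $0\le\sigma\le1$, the method of images gives

$$\tilde f(t,2.5)\ge ce^{-7\tau},\qquad-\sqrt{4\pi t}\;\partial_xf(t,4+\sigma)=e^{-\tau\sigma^2}+O(e^{-\tau}).\tag{3.2}$$

Take $\sigma_j^2=j/(2r)$ and $\xi_j=e^{-j/(2r)}$ for $1\le j\le r$, so that $e^{-\tau_k\sigma_j^2}=e^{-6j}\xi_j^k$. We have $|\xi_i-\xi_j|\ge|i-j|/(4r)$. The coefficient vector of the $j$-th Lagrange polynomial for these nodes therefore has norm at most

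$$\frac{(8r)^{r-1}}{(j-1)!\,(r-j)!}\le(16e)^r.$$

It follows that $\max_j|\sum_ka_k\xi_j^k|\ge e^{-5r}$ whenever $|a|=1$. By (3.2), the function $\varphi=\sum_ka_k\sqrt{4\pi t_k}\,f(t_k,\cdot)$ then satisfies

$$\|\varphi'\|_{L^\infty(4,5)}\ge e^{-11r}-C\sqrt r\,e^{-12r}\ge\tfrac12e^{-11r}.$$

We also have $\|\varphi\|_{H^2}\le Cr$, since $\|f(t)\|_{H^2}\le C/t$. The interpolation inequality $\|\varphi'\|_{L^\infty}\le C\|\varphi\|_{L^2}^{1/4}\|\varphi\|_{H^2}^{3/4}$ on $(4,5)$ gives $\|\varphi\|_{L^2(4,5)}\ge e^{-Cr}$. With the first estimate in (3.2) we conclude that $s_r\ge e^{-Cr}$. Now (3.1) yields $N_\Gamma(\varepsilon)\ge c\ell$.

*Almost every $\mu$.* Let $\psi_1,\dots,\psi_r$ be an orthonormal basis of the range of $\Phi_r(1,1)$, and set

$$F_r(\mu)=\det\Big(\int_\Gamma\psi_j\operatorname{tr}g(t_k;\mu)\Big)_{j,k}.$$

We have just shown that $|F_r(1,1)|\ge e^{-Cr^2}$. Fix a line $\mu(\xi)=(1,1)+\xi v$, and let $I$ be the interval on which it lies in $[0.5,5]^2$. On a complex rectangle $O\supset I$ the forms remain uniformly bounded and coercive. By the Dunford integral, $g(t;\mu(\xi))$ is holomorphic on $O$ and satisfies (1.2) uniformly. Hence $F_r$ is holomorphic in $\xi$ and $|F_r|\le(C_1r)^r$ for some $C_1\ge1$.

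The function $\Psi_r=\log\big((C_1r)^r/|F_r|\big)$ is nonnegative and superharmonic on $O$, so

$$\int_I\Psi_r\,d\xi\le C\Psi_r(0)\le Cr^2.$$

The first inequality follows from the Riesz decomposition. For the harmonic part, and for Green functions with pole away from $I$, it is Harnack's inequality. For poles near $I$ it holds because the logarithm is integrable and the Green function at $0$ is bounded below.

The subset of $I$ where $\Psi_r>r^2\log^2r$ thus has measure at most $C/\log^2r$, which is summable over the powers of two. By the Borel–Cantelli lemma, for almost every $\xi\in I$ and all large such $r$,

$$(C_1r)^re^{-r^2\log^2r}\le|F_r|\le s_1^{r/2}s_{r/2}^{r/2}.$$

Since $s_1\le Cr$, this gives $s_{r/2}\ge e^{-2r\log^2r}$. By (3.1), $N_\Gamma(\varepsilon)\ge c\ell/(\log\ell)^2$. Fubini's theorem in polar coordinates completes the proof. $\square$

For a fixed training set, Theorem 3.1 and the dimension bound of Proposition 2.7 imply, for almost every $\mu$,

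$$e(\delta)\ge\exp\big(-(\log(1/\delta))^{2/3+o(1)}\big).$$

This is an asymptotic statement about the worst control. It does not conflict with the good accuracy reported in [9] for one discretization and one family of desired states.

### 3.2. A heater overlapping the observation domain

Let $\Omega=(0,\pi)^2$ and $A=-\kappa\Delta$ with a constant $\kappa>0$. There is one actuator, $b=1_{\{x_1<\pi/2\}}$, and $D=\{x_2>\pi/2\}$. Assumption 1.1 holds with the interface segment $(\pi/2,3\pi/4)\times\{\pi/2\}$. All states depend on $x_1$ only.

**Theorem 3.2.** *For this problem, $c\ell^2\le N_y(\varepsilon)\le C\ell^2$ and $c\ell^4\le N_p(\varepsilon)\le C\ell^4$.*

*Proof.* Since $N_y(\varepsilon)\ge N_\Gamma(C\varepsilon)$, it suffices by Proposition 2.2 and Theorem 2.5 to show that $N_\Gamma(\varepsilon)\ge c\ell^2$. Let $\hat y$ be the step response and $s=\kappa\nu^2$. For $x_1>\pi/2$, solving the ordinary differential equation gives

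$$\int_0^\infty s^2e^{-st}\hat y(t)\,dt=s(s+A)^{-1}b=\frac12\Big(1-\frac1{\cosh(\nu\pi/2)}\Big)\frac{\sinh(\nu(\pi-x_1))}{\sinh(\nu\pi/2)}.$$

For large $\nu$ this equals $\frac12e^{-\nu(x_1-\pi/2)}+O(e^{-\nu})$. The integral over $(T,\infty)$ is $O(e^{-\nu})$ in $Y$.

Let $Z$ attain $N_\Gamma(e^{-13L})$, and apply Lemma 2.3 with $\nu_0=e^L$ and $\rho=\pi/4$. The Cauchy–Schwarz inequality gives

$$\operatorname{dist}\big(e_k(\cdot-\pi/2),Z\big)\le C\big(\nu_k^{7/2}e^{-13L}+\nu_k^{1/2}e^{-\nu_k}\big)\le Ce^{-6L}.$$

By $(\ast)$, $N_\Gamma(e^{-13L})\ge L^2$ for large $L$. $\square$

On the square, the procedure following Proposition 2.2 thus has optimal dimension up to a constant. Its $O(\ell^2)$ backward solves match the order of the lower bound in Proposition 2.7. By Propositions 2.8 and 2.9, certifying the control for all $\|u_d\|\le1$ takes dimension at least $c\ell^4$ with any adjoint based bound, but only $O(\ell^2)$ with (2.7).

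Finally, we show that a fixed training set fails on the square even if every snapshot is kept, and regardless of the selection rule. Let $\mathcal U_{\rm ad}=\mathcal U$, $u_d=0$, and $y_d=\sin(\mu_3\pi t)$ with $\mu_3\in[0.5,1]$, the time dependence used in [9]. Fix any finite list of conductivities and inputs $(\kappa_i,u^i)$, $1\le i\le M$, with $u^i\in L^2(0,T)$. Let $V\subset Y$ be the closed span of

1. all functions of $x_1$ alone, which include all states and impulse responses;
2. all vectors $e^{-tA}\chi1$, $t>0$, whose span accounts for $p_d$ at every parameter;
3. all snapshots of $Pu^i$ at conductivity $\kappa_i$, $1\le i\le M$.

With step inputs, $V$ contains every space that impulse sampling can produce from these conductivities.

**Theorem 3.3.** *For every $\kappa,\lambda>0$ and all but finitely many $\mu_3\in[0.5,1]$, the optimal adjoint does not belong to $L^2(0,T;V)$. For these parameters, every adjoint based bound satisfies $\inf_{Y_N\subset V}\Delta_N>0$.*

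*Proof.* We construct a functional which vanishes on $V$. For odd positive $j,k<2n$ let $\varphi_{jk}=\sin(jx_1)\cos(kx_2)$, $\gamma_{jk}=j^2+k^2$, and $\chi_k=\int_{\pi/2}^\pi\cos(kx)\,dx\ne0$. For a function $v$ of $x_1$ alone put $v_j=\int_0^\pi v\sin(jx)\,dx$. Then

$$(v,\varphi_{jk})=0,\qquad(\chi v,\varphi_{jk})=\chi_kv_j,\qquad(Xv,\varphi_{jk})=\frac{\chi_kv_j}{\kappa(j^2+\gamma_{jk})}.$$

Given $n^2$ weights $w_{jk}$, define $\Lambda(\cdot)=\sum_{j,k}w_{jk}(j^2+\gamma_{jk})\chi_k^{-1}(\cdot,\varphi_{jk})$. This functional vanishes on functions $v$ of $x_1$ alone, and for such $v$

$$\Lambda(e^{-tA}Xv)=\kappa^{-1}\sum_{j,k}w_{jk}v_je^{-\kappa\gamma_{jk}t}.\tag{3.3}$$

We impose the following conditions, in which $\gamma$ runs through the distinct values of $\gamma_{jk}$:

(a) $\sum_kw_{jk}=0$ for each $j$;

(b) $\sum_{\gamma_{jk}=\gamma}w_{jk}v_j=0$ for each $\gamma$, where $v$ is $b$ or one of the $M$ final training states;

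(c) $\sum_{\gamma_{jk}=\gamma}w_{jk}(j^2+\gamma)/j=0$ for each $\gamma$.

By Landau's theorem [11], only $O(x/\sqrt{\log x})$ integers up to $x$ are sums of two squares. There are thus $o(n^2)$ conditions, and for large $n$ we may fix a solution $w\ne0$.

Condition (c) says that $\Lambda(e^{-tA}\chi1)=0$. By (3.3), conditions (a) and (b) annihilate the first two terms of (2.5) for every input, and the third term for the training inputs. Hence $\Lambda=0$ on $V$, whereas for a general control

$$\Lambda(Pu(t))=-\kappa^{-1}\sum_{j,k}w_{jk}\,y_j(T)\,e^{-\kappa\gamma_{jk}(T-t)},\qquad y_j(T)=\frac1j\int_0^Te^{-\kappa j^2(T-t')}u(t')\,dt'.$$

Distinct exponentials are linearly independent. We can therefore choose $u$ such that exactly one of these $y_j(T)$ is nonzero, with $j$ the index of a nonzero row of $w$. The sum then does not vanish identically, so $\Lambda P\ne0$.

For $y_d=\Theta(t)$ the optimal control is $u^*=(\lambda+G^*G)^{-1}G^*(\Theta\chi1)$. The map $\Theta\mapsto G^*(\Theta\chi1)$ is the adjoint of convolution with the kernel $(\chi1,e^{-tA}b)$, which is continuous and positive at $t=0$. By Titchmarsh's theorem [17], convolution with a kernel whose support contains $0$ is injective on $L^2(0,T)$. The map $\Theta\mapsto u^*$ therefore has dense range.

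The functions $\sin(\mu_3\pi t)$, $\mu_3\in\mathbb R$, span a dense subspace of $L^2(0,T)$. Consequently $\mu_3\mapsto\Lambda(p^*)=-\Lambda(Pu^*)$ is an entire $L^2(0,T)$-valued function which is not identically zero. It has finitely many zeros in $[0.5,1]$, which proves the first claim. The second follows from

$$\operatorname{dist}\big(p^*,L^2(0,T;V)\big)\le\|P(u^*-u_N^*)\|+\|p(u_N^*)-p_N^*\|\le\big(\|P\|+c_0^{-1}\big)\Delta_N.\qquad\square$$

For spaces with $W_n(b)\subset Y_N\subset V$, the true control error is $O(q^{n/3})$ by Proposition 2.9, while the adjoint based bound stagnates. We note that Theorem 3.3 relies on multiple eigenvalues, which a discretization may split. The dimension bounds do not use them.

## 4. CONCLUSIONS

In parabolic tracking problems on a subdomain without terminal cost, each adjoint trajectory obeys the same dimension bound as the states, but the set of all adjoints need not. Under a flat interface assumption, we bounded the adjoint dimension from below by the dimension of the interface traces times $\log^2(1/\varepsilon)$. This gave the sharp worst-case order $\log^4(1/\varepsilon)$, and the order $\log^{3+o(1)}(1/\varepsilon)$ for the model problem of [9] at almost all conductivities.

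In these examples, a fixed number of training inputs cannot turn a projection tolerance into a comparable adjoint accuracy for all controls. There are three remedies: sample one adjoint response per observed basis function, use the Lyapunov terminal cost, or certify the control without the adjoint. All our estimates are asymptotic and concern the undiscretized problem. We have not determined at which tolerances the gap becomes visible in computations.

## APPENDIX A. PROOFS

### A.1. Proof of Lemma 2.3

*Proof.* The Gram matrix $\mathsf G$ of the $e_k$ in $L^2(0,\infty)$ has entries $2\sqrt{\nu_j\nu_k}/(\nu_j+\nu_k)$. Cauchy's determinant formula gives

$$(\mathsf G^{-1})_{kk}=\prod_{j\ne k}\Big(\frac{\nu_j+\nu_k}{\nu_j-\nu_k}\Big)^2\le\prod_{j\ge1}\coth^4\frac j{2L}\le\exp\Big(8L\int_0^\infty\log\coth x\,dx\Big)=e^{\pi^2L}.$$

Taking the trace shows that the smallest eigenvalue of $\mathsf G$ is at least $L^{-2}e^{-\pi^2L}$. Restriction to $(0,\rho)$ changes each entry by at most $\exp(-2\rho e^L)$. Since $\pi^2<10$, the restricted Gram matrix has smallest eigenvalue at least $e^{-10L}$ for large $L$. $\square$

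### A.2. Proof of Lemma 2.4

*Proof.* Define the profile

$$w(x_d)=\begin{cases}1-\theta e^{-\nu x_d},&x_d>0,\\(1-\theta)e^{\sqrt{s/\kappa_-}\,x_d},&x_d<0.\end{cases}$$

By the choice of $\theta$, both $w$ and $\kappa w'$ are continuous. Hence $sw-(\kappa w')'=s1_{\{x_d>0\}}$, with $0\le w\le1$ and $|w'|\le C\sqrt s$.

Let $E=s(s+A^*)^{-1}\chi z-wz$ on $\mathcal Q$, and note that $\|E\|_{L^2(\mathcal Q)}\le2\|z\|_H$. For $\varphi\in C_c^\infty(\mathcal Q)$, we test the equation for $w$ with $z\varphi$ and subtract the result from $s$ times the resolvent equation. This gives

$$s(E,\varphi)+(\kappa\nabla E,\nabla\varphi)=(\kappa w'\partial_dz,\varphi)-(\kappa w\nabla z,\nabla\varphi),$$

which extends to all $\varphi\in H_0^1(\mathcal Q)$.

Choose $\psi\in C_c^\infty(\mathcal Q)$ equal to one on $\mathcal Q_+$ and take $\varphi=\psi^2E$. Using the identity $(\kappa\nabla E,\nabla(\psi^2E))=\|\sqrt\kappa\nabla(\psi E)\|^2-\|\sqrt\kappa E\nabla\psi\|^2$, we obtain

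$$s\|\psi E\|^2+\|\sqrt\kappa\nabla(\psi E)\|^2\le C\|z\|_Y^2+C\|z\|_Y\big(\sqrt s\,\|\psi E\|+\|\nabla(\psi E)\|\big).$$

Young's inequality gives $\|E\|_{L^2(\mathcal Q_+)}\le Cs^{-1/2}\|z\|_Y$.

Finally, $\|z(\cdot,x_d)-\operatorname{tr}z\|_{L^2(\Gamma)}^2\le x_d\|\partial_dz\|_{L^2(\mathcal Q_+)}^2$ for $0<x_d<\rho$. Therefore

$$\|e^{-\nu x_d}(z-\operatorname{tr}z)\|_{L^2(\mathcal Q_+)}\le\frac1{2\nu}\|\partial_dz\|_{L^2(\mathcal Q_+)},$$

and the claim follows from the triangle inequality. $\square$
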